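# Black-Box Confidence Bounds for Conditional Value at Risk and Other Monotone Statistics: The Trade-Off Between Samples and Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence bound for the *conditional value at risk* (CVaR) can be obtained by evaluating CVaR once, at the edge of a confidence band for the distribution function (Thomas & Learned-Miller, 2019). The same recipe covers every statistic that is monotone in stochastic order. We determine what this generality costs, for i.i.d. data in $[0,1]$ and a fixed confidence level of at least $3/4$.

Allow a method to evaluate the statistic at $M$ distributions of its choice. Require it to cover every monotone statistic and to match, up to a constant, the locally minimax estimation error attainable with $n$ samples. For large $n$ and $1\le M\le n^{\ln n}$, the number of samples that is necessary and sufficient has order
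$$n\,\ln n\;\ln\!\Big(1+\frac{\ln n}{\ln(M+1)}\Big).$$
Thus the best simultaneous band loses a factor $\ln n\ln\ln n$, polynomially many evaluations lose a factor $\ln n$, and $n^{\Theta(\ln n)}$ evaluations are necessary and sufficient to lose only a constant. The upper bound assumes no smoothness. The lower bound is attained at CVaR and applies to adaptive, randomized methods. For statistics of $d\le n^{1/8}$ distributions and $M\le n^d$, the same law holds with $d\ln n$ in place of $\ln n$.

## 1. Introduction

Before a learned model is deployed, one often has to certify that its risk is acceptable. The risk may be a mean, a quantile, CVaR, a distortion risk measure, or the output of a program that is too complicated to analyze. These statistics usually share one property: they do not decrease when losses become larger.

That property alone yields a confidence bound. One constructs a distribution that dominates the true one with high probability and evaluates the statistic there. Anderson (1969) did this for the mean, and Thomas & Learned-Miller (2019) did it for CVaR. The approach is now standard for general risk measures (Chandak et al., 2021; Liang & Luo, 2023; Snell et al., 2023).

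Thomas and Learned-Miller closed by suggesting that non-uniform bands might give tighter bounds. This raises a broader question. A band uses one evaluation of the statistic and always has valid coverage. The bootstrap uses many evaluations and is usually tighter, but it has no such guarantee. How tight can a bound be if it keeps the guarantee and may use $M$ evaluations?

In this paper we answer this question up to constant factors, at a fixed confidence level. We construct a procedure that, for every monotone statistic and every distribution on $[0,1]$, matches the best local estimation error after its sample size is multiplied by an explicit factor. We then show that no procedure with the same coverage guarantee can improve the order of that factor, even when the statistic it is handed is CVaR. The factor is unbounded for every polynomial number of evaluations, and it becomes constant at $n^{\Theta(\ln n)}$.

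These results have limits. Our constants are not optimized, and those in the upper bound depend on the confidence level. We count evaluations of the statistic, and the rest of our procedure is a finite search that may be slow. The lower bound concerns methods that see the statistic only through its values, so it does not restrict a method written for CVaR alone.

Section 2 defines the problem and Section 3 reviews earlier bounds. Section 4 states and proves the main results. Sections 5 and 6 discuss their consequences, and Section 7 concludes.

## 2. Problem

We identify a distribution on $[0,1]$ with its *cumulative distribution function* (CDF) $F$, and write $S_F=1-F$. We write $F\preceq G$ if $S_F\le S_G$ everywhere. A *monotone statistic* is a real Borel function $T$ of the distribution such that $T(F)\le T(G)$ whenever $F\preceq G$. The main example is
$$\mathrm{CVaR}_\alpha(F)=\frac1\alpha\int_0^1\min\{S_F(x),\alpha\}\,dx,\qquad \alpha\in(0,1],$$
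which is the mean when $\alpha=1$.

An *$(N,M)$-procedure* receives $N$ i.i.d. samples from $F$, evaluates $T$ at no more than $M$ distributions, and returns a number $U$. It may randomize and may choose its evaluations adaptively. It has no other access to $T$. Fix $\delta\in(0,1/4]$. The procedure is *valid for $T$* if $\Pr(T(F)\le U)\ge1-\delta$ for every $F$. Lower confidence bounds follow by reflection.

To measure tightness we use the Hellinger distance, $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $h$ bounds the total variation distance and does not increase under measurable maps. Its square is subadditive over products and is at most the Kullback–Leibler divergence. Define the metric
$$\rho(F,G)=\sup_x h\big(\mathrm{Bernoulli}(F(x)),\mathrm{Bernoulli}(G(x))\big)\le h(F,G).$$
For $n\ge3$, let $r=\sqrt{\ln n/n}$ and $\mathcal N_n(F)=\{G:\rho(F,G)\le r\}$. This neighborhood contains every distribution that lies between two of its members in stochastic order. Moreover,
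$$G(I)\le 2F(I)+2r^2\quad\text{for every half-line }I\text{ and every }G\in\mathcal N_n(F).\tag{1}$$

The *local minimax error* $E_n(T,F)$ is the infimum of the numbers $e$ for which some estimator $\widehat T$, based on $n$ samples, satisfies
$$\Pr\nolimits_G\big(|\widehat T-T(G)|\le e\big)\ge 3/4\quad\text{for all }G\in\mathcal N_n(F).$$
This estimator may be designed with full knowledge of both $T$ and $F$.

Our problem is to find $N^*(n,M)$, the least $N$ for which some $(N,M)$-procedure satisfies
$$\Pr\big(T(F)\le U\le T(F)+6E_n(T,F)\big)\ge1-\delta\quad\text{for all monotone }T\text{ and all }F.\tag{2}$$
Replacing 6 by a larger constant will not change the order of the answer. Throughout,
$$R=\ln(M+1),\qquad \Lambda(n,M)=\ln n\,\ln\!\Big(1+\frac{\ln n}{R}\Big).$$
The letters $c$ and $C$ denote positive constants that depend at most on $\delta$ and may change from line to line.

## 3. Earlier Inequalities

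Let $\widehat F$ be the empirical CDF of $N$ samples. In our notation, the upper bound of Thomas & Learned-Miller (2019) reads as follows.

**Theorem 1.** *Let $G(x)=\big(\widehat F(x)-\sqrt{\ln(1/\delta)/(2N)}\big)^+$ for $x<1$, and $G(1)=1$. Then $\Pr(\mathrm{CVaR}_\alpha(F)\le\mathrm{CVaR}_\alpha(G))\ge1-\delta$.*

Their proof shows that $F\preceq G$ with probability at least $1-\delta$. It therefore gives an $(N,1)$-procedure that is valid for every monotone statistic. The same is true of any other simultaneous band, such as the band of Berk & Jones (1979) used by Snell et al. (2023). We need only the following crude form of that band.

**Theorem 2.** *For every $\delta'\in(0,1)$, $\Pr\big(\rho(\widehat F,F)^2\le\ln(2N/\delta')/N\big)\ge1-\delta'$.*

This follows from Chernoff's bound for the binomial distribution, applied to each of the $N$ possible upward and $N$ possible downward crossings.

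Sharper results exploit the form of a particular statistic. Agrawal et al. (2021) use the variational formula for CVaR. For the mean, Vlassis & Thomas (2026) proved that Gaffke's resampling bound has guaranteed coverage, and Ming et al. (2026) showed that it is asymptotically efficient. The closest work on limited numbers of evaluations is that of He & Lam (2024), who study asymptotic coverage for smooth statistics.

Our proofs use several existing ideas:

- Guo et al. (2019) compare a shifted empirical distribution with a distribution that is close to the truth in an information distance, losing logarithmic factors. The case $M=1$ of Lemma 1 below is a version of their argument.
- The Hellinger two-point argument is due to Le Cam; see Donoho & Liu (1991). Calibration over a preliminary confidence band appears in Romano & Wolf (2000).
- Adaptive bisection goes back to Birman & Solomjak (1967). For the cost of coding Brownian paths, see Dereich & Scheutzow (2006).
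- Hiding a modification where an algorithm does not look is the standard method for oracle lower bounds. Hinrichs et al. (2011) apply it to monotone functions.

## 4. New Bounds for Monotone Statistics

**Theorem 3.** *For every $n\ge3$ and $M\ge1$, there is a procedure that uses at most $C\,n\,(1+\Lambda(n,M))$ samples and at most $M$ evaluations, and satisfies (2). The distributions at which it evaluates $T$ do not depend on $T$.*

**Theorem 4.** *Let $\alpha\in(0,1]$, $n\ge n_0(\alpha)$, $1\le M\le n^{\ln n}$ and $N\ge n^{3/4}$. Consider any $(N,M)$-procedure that is valid for every monotone statistic, and run it on $T=\mathrm{CVaR}_\alpha$. There is a distribution $F$ on $[0,1]$ such that, with probability greater than $1/2$,*
$$U-T(F)>c\,\sqrt{\frac{\Lambda(n,M)}{N}}\;\max\big\{\sigma,\ \sqrt n\,E_n(T,F)\big\}.$$
*Here $\sigma$ is the standard deviation of $(X-q)^+/\alpha$, where $X\sim F$ and $q$ is the $(1-\alpha)$-quantile of $F$.*

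*The conclusion still holds if validity is required only for monotone statistics that are translation equivariant and $C(1+\ln n/R)/\alpha$-Lipschitz in the 1-Wasserstein distance.*

Together, the theorems give
$$c\,n\Lambda(n,M)\le N^*(n,M)\le C\,n\Lambda(n,M)\qquad(n\ge n_0,\ 1\le M\le n^{\ln n}).\tag{3}$$
Indeed, $\Lambda\ge1/3$ in this range, so Theorem 3 gives the upper bound. For the lower bound, take a procedure satisfying (2), and pad its sample to size $N'=\max\{N,\lceil n^{3/4}\rceil\}$. Theorem 4 forces $c\sqrt{\Lambda n/N'}<6$. For large $n$ this implies $N=N'\ge c\,n\Lambda$.

We first prove a lemma. It says that a short list of reweightings of the sample contains one that dominates $F$ by a statistically small amount. For a nondecreasing map $v:\{0,\dots,N\}\to[0,1]$, define
$$G_v(x)=v\big(N\widehat F(x)\big)\quad(0\le x<1),\qquad G_v(1)=1.$$

**Lemma 1.** *For all $N\ge3$ and $M\ge1$, there is a set $\mathcal V$ of at most $M$ such maps with the following property. For every $F$, with probability at least $1-\delta/4$, there are $v\in\mathcal V$ and a distribution $F'$ such that*
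$$F\preceq G_v\preceq F',\qquad h^2(F,F')\le C\,\frac{1+\Lambda(N,M)}{N}.$$

*Proof.* Write the samples as $F^{-1}(V_i)$, with $V_i$ independent and uniform on $(0,1)$. Let $K(u)=\#\{i:V_i\le u\}$ and $Y(u)=K(u)-Nu$, so that $N\widehat F(x)=K(F(x))$. Write $\operatorname{osc}_IY=\sup_IY-\inf_IY$. We use the maximal form of Bernstein's inequality (Shorack & Wellner, 1986, Section 11.1).

**Property 1.** *There is an absolute constant $c>0$ such that, for every interval $I\subseteq[0,1]$ of length at most $\lambda/N$ and every $D>0$,*
$$\Pr(\operatorname{osc}_IY>D)\le4\exp\big(-c\min\{D^2/\lambda,\,D\}\big).$$

*Blocks.* Let $\varepsilon>0$ and $t\ge1$ be parameters to be chosen, and put
$$f(s)=\varepsilon s^{1/2}+t^{3/4}s^{1/4},\qquad \lambda_j=2^{-j-1}N,\qquad D_j=f(\lambda_j).$$
The two *blocks* of index $j\ge1$ are $[2^{-j-1},2^{-j}]$ and its reflection about $1/2$. Retain the blocks with $\lambda_j\ge100D_j$. Their indices form an initial segment $1,\dots,j_*$, and there are at most $3\ln N$ such blocks. Each has $\lambda_j\ge D_j\ge t$.

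If no block is retained, then $N\le C(\varepsilon^2+t)$. In that case we take $v\equiv0$ and let $F'$ be the point mass at 1, and (6) below holds because $h^2\le2$. Otherwise put $\lambda_*=\lambda_{j_*}$ and $u_*=\lambda_*/N$. The retained blocks cover $Z=[u_*,1-u_*]$.

Let $\mathcal G$ be the event that $\operatorname{osc}_IY\le D_j$ for every interval $I$ that has length at most $10D_j/N$ and meets a retained block of index $j$. For a given block, each such interval lies in one of at most $\lambda_j/D_j$ fixed intervals of length at most $20D_j/N$. By Property 1,
$$\Pr(\mathcal G^c)\le C\sum_{j\le j_*}\frac{\lambda_j}{t}\exp\big(-ct(\lambda_j/t)^{1/4}\big)\le Ce^{-ct/2},\tag{4}$$
since the numbers $\lambda_j/t\ge1$ form a geometric sequence. Choose $t$, depending only on $\delta$, so that this is at most $\delta/8$.

*Encoding.* On $\mathcal G$, we give each retained block a code. If $|Y|\le D_j$ throughout the block, its code is empty and has size 0.

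Otherwise, repeatedly bisect every closed dyadic subinterval of the block on which the oscillation of $Y$ exceeds $D_j$. On $\mathcal G$ this process stops, since only intervals longer than $10D_j/N$ are bisected. The code consists of the resulting binary tree and the integers $\lfloor Y(u)/D_j\rfloor$ at the left endpoints of its leaves. Its size is the number of leaves plus the absolute value of the first integer.

Consecutive integers differ by at most 1, and there are at most $4^{l-1}$ trees with $l$ leaves. So the number of codes of size $s\ge1$ is at most $\sum_{l\le s}2\cdot12^{l-1}\le12^s$.

The size of a code is at most the number of bisections plus $3\sum_{i\ge1}\mathbf 1\{\sup|Y|>iD_j\}$, where the supremum is over the block. We have $Y(0)=Y(1)=0$ and $D_j\ge D_j^2/\lambda_j\ge\varepsilon^2$. Property 1 therefore bounds the probability of the $i$th event by $4e^{-ci\varepsilon^2}$. A subinterval at depth $l$ that is longer than $10D_j/N$ has oscillation above $D_j$ with probability at most $4e^{-c2^l\varepsilon^2}$. Hence, for each block,
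$$\mathbf E[\text{size};\mathcal G]\le12\sum_{i\ge1}e^{-ci\varepsilon^2}+4\sum_{l\ge0}2^le^{-c2^l\varepsilon^2}\le\frac{C}{e^{c\varepsilon^2}-1}.\tag{5}$$

*Counting.* Put $y=\ln N/R$, $w=1/(300(1+y))$ and $z=R/(4\ln(1/w))$. For one block, the sum of $w^{\text{size}}$ over all codes is at most $1+24w$. The number of collections of codes with total size at most $z$ is therefore at most
$$w^{-z}(1+24w)^{3\ln N}\le e^{R/4}e^{R/4}=\sqrt{M+1}.$$
Being an integer, this number is at most $M$.

Choose $\varepsilon$ so that $e^{c\varepsilon^2}=(1+y)^A$, with $c$ as in (5) and $A\ge2$. Then $e^{c\varepsilon^2}-1\ge(A-1)y(1+y)$. By Markov's inequality, the probability that $\mathcal G$ holds and the total size exceeds $z$ is at most
$$\frac{C\,y\ln(300(1+y))}{(A-1)\,y(1+y)}\le\frac{C}{A-1}.$$
Choose $A$, depending only on $\delta$, so that this is at most $\delta/8$.

*Decoding.* For $u\in Z$, let $D(u)$ be the value $D_j$ of its block, with shared endpoints assigned to either block. The codes determine a function $\widehat Y$ on $Z$ with $|\widehat Y-Y|\le2D$. Define
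$$v(i)=\sup\{u\in Z:\ Nu+\widehat Y(u)+2D(u)<i\},\qquad\sup\emptyset=0.$$
Let $\mathcal V$ consist of the maps obtained from collections of total size at most $z$. With probability at least $1-\delta/4$, the event $\mathcal G$ holds and the map $v$ of the actual sample belongs to $\mathcal V$. We work on this event.

Since $Nu+\widehat Y(u)+2D(u)\ge K(u)$ on $Z$ and $K$ is nondecreasing, we have $v(K(u))\le u$ for all $u$. This gives $F\preceq G_v$.

For the other direction, let $u\in[2u_*,1-u_*]$ and $u'=u-10D(u)/N$. The point $u'$ lies in the same block as $u$ or in an adjacent retained block, so $D(u')\le\sqrt2D(u)$. On $\mathcal G$,
$$K(u)-K(u')\ge9D(u)>4D(u').$$
It follows that $v(K(u))\ge u'$. For the remaining $u$, monotonicity gives $u-v(K(u))\le2u_*$. Maximality of $j_*$ gives $\lambda_*\le200f(\lambda_*)$. Consequently, for every $u\in[0,1]$,
$$v(K(u))\ge H(u):=(u-b(u))^+,\qquad b(u)=\frac{400}{N}f\big(\max\{\lambda_*,\,N\min(u,1-u)\}\big).$$

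*The distribution $F'$.* The function $H$ is nondecreasing: it vanishes on $[0,2u_*]$, it is convex on $[u_*,1/2]$, and $b$ is nonincreasing on $[1/2,1]$. Put $F'(x)=H(F(x))$ for $x<1$ and $F'(1)=1$. Then $G_v\preceq F'$.

Consider the distribution with density $H'$ on $(0,1)$ and mass $1-H(1)$ at 1. The map that equals $F^{-1}$ on $(0,1)$ and fixes 1 sends this distribution to $F'$, and it sends the uniform distribution to $F$. Therefore
$$h^2(F,F')\le b(1)+\big|\{u:H(u)=0\}\big|+\int_0^1b'(u)^2\,du.$$
The inequality $s\le400f(s)$ implies $s\le C(\varepsilon^2+t)$, so the first two terms are at most $C(\varepsilon^2+t)/N$. The last is at most $(C/N)\int_t^Nf'(s)^2\,ds$. Thus
$$h^2(F,F')\le C\,\frac{\varepsilon^2\ln N+t}{N}.\tag{6}$$
Our choices give $\varepsilon^2\ln N\le C\Lambda(N,M)$ and $t\le C$. □

### 4.1. Proof of Theorem 3

The procedure uses two independent samples, each of size $N=\lceil C_1n(1+\Lambda(n,M))\rceil$. The first produces a list of bounds, and the second selects one of them.

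We have $\Lambda(N,M)\le(\ln N/\ln n)^2\Lambda(n,M)$ and $\ln N/\ln n\le C+\ln C_1$. Take $C_1$ large, depending only on $\delta$. Then the bound in Lemma 1 is at most $1/(64n)$, and $\ln(8N/\delta)/N\le r^2/16$.

**The list.** Form the distributions $G_v$, $v\in\mathcal V$, from the first sample, and evaluate $T$ at each. These are the only evaluations. Call a distribution $P$ a *candidate* if $\rho(P,\widehat F)\le r/4$ and there are $v\in\mathcal V$ and $P'$ with
$$P\preceq G_v\preceq P',\qquad h^2(P,P')\le\frac1{64n}.$$
By Lemma 1 and Theorem 2, $F$ is a candidate with probability at least $1-\delta/2$. For each candidate, the procedure knows the number
$$T^+(P)=\min\{T(G_v):P\preceq G_v\}\ge T(P).$$

**The selection.** Round each observation of the second sample up to the nearest point of the set consisting of 0, 1 and the first sample. A *rule* is a map from the rounded second sample to an element $\hat v\in\mathcal V$. There are finitely many rules. The *slack* of a rule is the least $\gamma\ge0$ such that
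$$\Pr\nolimits_P\big(T^+(P)\le T(G_{\hat v})\le T^+(P)+\gamma\big)\ge1-\delta/2\quad\text{for every candidate }P.\tag{7}$$
The slack is infinite if there is no such $\gamma$. The rule that always selects the largest $T(G_v)$ has finite slack.

The procedure applies a rule of minimum slack, breaking ties in a fixed order, and returns $U=T(G_{\hat v})$. In terms of ranks, the choice of rule depends only on the pattern of ties among 0, 1 and the first sample, and on the ordering of the differences $T(G_v)-T(G_{v'})$. It is therefore measurable.

**The analysis.** Condition on a first sample for which $F$ is a candidate. Fix $e>E_n(T,F)$, and let $\widehat T$ be an estimator with accuracy $e$ on $\mathcal N_n(F)$.

Let $P$ be any candidate, with $P'$ as above. Then $\rho(P,F)\le r/2$ and $\rho(P',P)\le1/(8\sqrt n)$, so both $P$ and $P'$ belong to $\mathcal N_n(F)$. Their $n$-fold products are within total variation distance $1/8$. Hence the events $|\widehat T-T(P)|\le e$ and $|\widehat T-T(P')|\le e$ intersect, and $T(P')\le T(P)+2e$.

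Let $P^\sharp$ be the law of a rounded observation from $P$. Rounding is monotone and leaves each $G_v$ unchanged. So $P\preceq P^\sharp\preceq G_v$ whenever $P\preceq G_v$. It follows that $P^\sharp\in\mathcal N_n(F)$ and
$$T(P)\le T(P^\sharp)\le T^+(P)\le T(P)+2e.\tag{8}$$

Split the rounded second sample into $\lfloor N/n\rfloor$ batches of size $n$. Let $\widetilde T$ be the median of the values of $\widehat T$ on the batches. For large $C_1$, Hoeffding's inequality gives $|\widetilde T-T(P^\sharp)|\le e$ with probability at least $1-\delta/2$. On this event, (8) gives
$$T^+(P)\le\widetilde T+3e\le T^+(P)+4e.$$
Consider the rule that selects the largest $T(G_v)$ not exceeding $\widetilde T+3e$, and selects arbitrarily if there is none. Since $T^+(P)$ is one of the values $T(G_v)$, this rule has slack at most $4e$.

The procedure need not know this rule, because its existence already bounds the minimum slack. Letting $e\downarrow E_n(T,F)$, we find that the minimum slack is at most $4E_n(T,F)$ and that $T^+(F)\le T(F)+2E_n(T,F)$. Now (7), with $P=F$, proves (2). □

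### 4.2. Proof of Theorem 4

We build a family of distributions $F_\theta$ and raise the statistic near the true one. The procedure is unlikely to detect the change, so validity forces it to return a large bound even when nothing was changed. Write $T=\mathrm{CVaR}_\alpha$.

**The distributions.** Let $p_0=2^{-16}$, and put
$$\ell=\lfloor\log_{16}n\rfloor,\quad m=\Big\lceil\frac{320R}{p_0\ell}\Big\rceil,\quad J=\ell m,\quad p=\frac{320R}{J}\le p_0,\quad\tau^2=\frac{\ln(1/p)}6.$$
If $\ell/R\ge320/p_0$, then $m=1$ and $1/p=\ell/(320R)$. Otherwise $m\le CR/\ell$ and $\tau\ge1$. In both cases,
$$\frac{\tau^2\ell}{m}\ge c\,\Lambda(n,M).\tag{9}$$

For $i=1,\dots,\ell$, divide $(2^{i-1-\ell},2^{i-\ell}]$ into $2m$ equal intervals. Put an atom of mass $a_i=\alpha4^{-i}/(2m)$ at the right endpoint of each. These atoms have total mass at most $\alpha/3$. Put the remaining mass at 0, and call the resulting distribution $F_0$.

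Group the positive atoms into $J$ consecutive pairs, called *cells*. Let $I_j$ be the open interval between the two atoms of cell $j$. If that cell belongs to scale $i$, let $\eta_j=\tau\sqrt{a_i/N}$. For $\theta\in\{0,1\}^J$, obtain $F_\theta$ by moving mass $\eta_j$ from the lower atom to the upper atom in each cell with $\theta_j=1$.

We have $Na_i\ge\alpha n^{1/4}/(2m)$, $m\le C\ln n$ and $\tau^2\le\ln J$. Hence $\eta_j\le a_i/2$ for $n\ge n_0(\alpha)$. The product
$$\beta=\eta_j|I_j|=\frac{\tau\,2^{-\ell}}{4m}\sqrt{\frac{\alpha}{2mN}}$$
is the same for all cells. So $\alpha(T(F_\theta)-T(F_0))=\beta|\theta|$, where $|\theta|=\sum_j\theta_j$.

**The benchmark.** Let $\bar\sigma=2^{-\ell}\sqrt{\ell/\alpha}$. Each $F_\theta$ has $q=0$ and second moment at most $\alpha\ell4^{-\ell}=\alpha^2\bar\sigma^2$, so $\sigma\le\bar\sigma$.

For large $n$, (1) shows that every $G\in\mathcal N_n(F_\theta)$ has $S_G(0)\le\alpha$. Its CVaR is therefore its mean divided by $\alpha$. By (1) again, its second moment is at most $2\alpha^2\bar\sigma^2+2r^2\le4\alpha^2\bar\sigma^2$. Chebyshev's inequality gives $\sqrt nE_n(T,F_\theta)\le4\bar\sigma$.

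Put
$$\Delta=\frac{J\beta}{10\alpha}=\frac{\bar\sigma}{40}\sqrt{\frac{\tau^2\ell}{2mN}}.$$
By (9), it suffices to find $\theta$ such that $U\ge T(F_\theta)+\Delta$ with probability greater than $1/2$.

**The modified statistics.** Extend $T$ as usual to all distributions with bounded support, and let $G-s$ denote the translate of $G$ by $-s$. For any two such distributions,
$$\alpha\big(T(G)-T(F)\big)=\int_{\mathbb R}\big(\min\{S_G,\alpha\}-\min\{S_F,\alpha\}\big)\,dx.\tag{10}$$
Let $\kappa=1+16/p$, and define
$$Q_\theta(G)=\int_{\mathbb R}(S_{F_\theta}-S_G)^+\,dx,$$
$$T_\theta(G)=\max\Big\{T(G),\ \ T(F_\theta)+\Delta+\sup_{s\in\mathbb R}\Big[s-\frac\kappa\alpha Q_\theta(G-s)\Big]\Big\}.$$
The supremum is finite because $\kappa/\alpha\ge1$ and $s-Q_\theta(G-s)$ is at most the difference between the means of $G$ and $F_\theta$.

The statistic $T_\theta$ is monotone, translation equivariant and $(\kappa/\alpha)$-Lipschitz in the 1-Wasserstein distance. Also $\kappa\le C(1+\ln n/R)$. So the procedure is valid for $T_\theta$. Taking $s=0$ shows that $T_\theta(F_\theta)\ge T(F_\theta)+\Delta$.

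Draw $\theta$ uniformly, sample from $F_\theta$, and run the procedure on $T$. Let $\mathcal D$ be the event that it evaluates some $G$ with $T_\theta(G)\ne T(G)$. Outside $\mathcal D$, the run on $T_\theta$ with the same data and randomness is identical. Therefore
$$\Pr\big(U<T(F_\theta)+\Delta\big)\le\delta+\Pr(\mathcal D).\tag{11}$$
We show that $\Pr(\mathcal D)\le1/8$.

**What detection requires.** For an evaluated distribution $G$, let $G^\circ$ be its unique translate with
$$\alpha\big(T(G^\circ)-T(F_0)\big)=0.65J\beta.$$
Say that $G$ *misses* cell $j$ if
$$\int_{I_j}(S_{F_0}+\eta_j-S_{G^\circ})^+\,dx>\beta/10.$$
The set of missed cells depends only on $G$.

Suppose that $|\theta|\le0.55J$ and $T_\theta(G)\ne T(G)$. Then some translate $G'$ of $G$ satisfies
$$\alpha\big(T(G')-T(F_\theta)\big)+\kappa Q_\theta(G')<J\beta/10.$$
This implies $T(G')<T(G^\circ)$, so $G'\preceq G^\circ$. By (10), the first term on the left is at least $-Q_\theta(G')$. Hence
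$$Q_\theta(G^\circ)\le Q_\theta(G')<\frac{J\beta}{10(\kappa-1)}=\frac{pJ\beta}{160}.\tag{12}$$

Apply (10) to $G^\circ$ and $F_0$. Each cell that is not missed contributes at least $0.9\beta$. The rest of the line contributes at least $-Q_\theta(G^\circ)$, because $F_0\preceq F_\theta$. Since the total is $0.65J\beta$, at most $3J/4$ cells are not missed. Furthermore, each missed cell with $\theta_j=1$ contributes more than $\beta/10$ to $Q_\theta(G^\circ)$. By (12),
$$G\text{ misses at least }J/4\text{ cells, and fewer than }pJ/16\text{ of them have }\theta_j=1.\tag{13}$$

**Detection is unlikely.** The likelihood of the sample under $F_\theta$, relative to $F_0$, is $\prod_jL_j^{\theta_j}$, where
$$L_j=(1+\eta_j/a_i)^{N_j^+}(1-\eta_j/a_i)^{N_j^-}$$
and $N_j^+$ and $N_j^-$ count the observations at the upper and lower atoms of cell $j$. Given the sample and the procedure's randomness, the $\theta_j$ are therefore independent, with $\Pr(\theta_j=1)=L_j/(1+L_j)$.

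Call a cell *bad* if this probability is less than $p$. If $\theta_j=1$, then $\mathbf E[1/L_j]=1$. If $\theta_j=0$, then
$$\mathbf E[1/L_j]=\Big(1+\frac{2\eta_j^2/a_i}{1-\eta_j^2/a_i^2}\Big)^N\le e^{3\tau^2}=p^{-1/2}.$$
A bad cell has $1/L_j>1/(2p)$, so each cell is bad with probability at most $2\sqrt p$. By Markov's inequality, more than $J/8$ cells are bad with probability at most $16\sqrt p\le1/16$.

Condition on the procedure's randomness and on a sample with at most $J/8$ bad cells. This fixes every evaluated distribution, since the run on $T$ does not otherwise involve $\theta$. A distribution that misses at least $J/4$ cells misses at least $J/8$ cells that are not bad. By Chernoff's bound, it satisfies (13) with conditional probability at most $e^{-pJ/64}=(M+1)^{-5}$. Summing over the evaluations gives at most $1/32$.

Finally, $\Pr(|\theta|>0.55J)\le e^{-J/200}\le1/32$. Thus $\Pr(\mathcal D)\le1/8$, and the right side of (11) is at most $3/8$. Some fixed $\theta$ does at least as well as this average. □

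## 5. Discussion

The proofs explain the form of $\Lambda$. A sample resolves about $\ln n$ dyadic scales of tail probability. Choosing one of $M$ distributions conveys about $R$ units of information, which locates the CDF at each scale to within $\varepsilon$ standard errors, where $\varepsilon^2$ has order $\ln(1+\ln n/R)$. Sampling errors at different scales partly cancel. Errors made in order to dominate the true distribution all have the same sign, and they cost a factor $\varepsilon^2\ln n$ in sample size.

For $M=1$, this is related to the classical fact that $\int\sqrt{F(1-F)}\,dx$ can be much larger than the standard deviation (del Barrio et al., 1999). Theorem 4 shows that no choice of band removes the resulting loss. It applies to every band with simultaneous coverage for all distributions, including bands tuned to $\alpha$ and bands whose shape depends on the data. With Theorem 3, this determines the order of the best worst-case improvement that non-uniform bands can offer.

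Theorem 4 also applies to resampling methods. Suppose that a method evaluates the statistic on polynomially many reweightings of $n$ samples and has guaranteed coverage for all monotone statistics. Then on some distributions it exceeds CVaR by at least a constant multiple of $\sigma\sqrt{\ln n/n}$, whereas the normal approximation adds a constant multiple of $\sigma/\sqrt n$. Discontinuous statistics are not the cause. For $M\ge n$, those used in the proof are $C/\alpha$-Lipschitz, and CVaR itself is $1/\alpha$-Lipschitz.

The loss is larger when risk depends on several distributions, such as the inputs of a simulator. Let $T(F_1,\dots,F_d)$ be monotone in each argument, and suppose that the $F_i$ are sampled independently. Count sample sizes per distribution, and let an evaluation be made at a $d$-tuple of distributions. Define $E_n$ using $\prod_i\mathcal N_n(F_i)$, and put
$$\Lambda_d(n,M)=d\ln n\,\ln\!\Big(1+\frac{d\ln n}{R}\Big).$$

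**Theorem 5.** *Let $\alpha\in(0,1]$, $n\ge n_0(\alpha)$ and $1\le d\le n^{1/8}$.*

*(a) For every $M\ge1$, guarantee (2) can be met with $M$ evaluations and at most $C\,n\,(d\ln(ed)+\Lambda_d(n,M))$ samples per distribution.*

*(b) Let $\ln M\le(d\ln n)^2$ and $N\ge n^{3/4}$. Consider any $(N,M)$-procedure that is valid for all monotone statistics of $d$ distributions, and run it on $T=\frac1d\sum_i\mathrm{CVaR}_\alpha(F_i)$. For some $F=(F_1,\dots,F_d)$, with probability greater than $1/2$,*
$$U-T(F)>c\sqrt{\Lambda_d(n,M)\,n/N}\;E_n(T,F).$$

*In particular, for $M\le n^d$ the optimal sample size has order $n\Lambda_d(n,M)$, which is at least $c\,nd\ln n$.*

*Proof.* See Section 8. □

## 6. Comparisons

The following table gives the order of the factor by which the sample size must exceed $n$ to meet (2).

| Method | Evaluations | Factor |
|---|---|---|
| Uniform band of Theorem 1 | 1 | at least $n/\ln^2n$ |
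| Best simultaneous band | 1 | $\ln n\ln\ln n$ |
| Best procedure | $n^a$, for fixed $a>0$ | $\ln n$ |
| Best procedure | $n^{\ln n}$ | 1 |

The last three rows follow from (3), since the procedure of Theorem 3 is a simultaneous band when $M=1$. For the first row, let $F$ be the point mass at 0. The constant estimator 0 gives $E_n(\mathrm{CVaR}_\alpha,F)\le\ln n/(\alpha n)$. Theorem 1 returns $\min\{1,\alpha^{-1}\sqrt{\ln(1/\delta)/(2N)}\}$, so (2) requires $N\ge cn^2/\ln^2n$ for large $n$.

To see what (2) gives for a familiar class, let $T(F)=\int_0^1g(S_F(x))\,dx$ be a distortion risk measure with $0\le g'\le L$ and $|g''|\le L$. Put $\psi(x)=\int_0^xg'(S_F(u))\,du$. Then $\sigma_g^2=\mathrm{Var}_F\,\psi(X)$ is the asymptotic variance of the sample estimate.

For $G\in\mathcal N_n(F)$, Taylor's theorem gives
$$\big|T(G)-T(F)-(\mathbf E_G\psi-\mathbf E_F\psi)\big|\le Lr^2/2.$$
Applying (1) to the two tails of $\psi-\mathbf E_F\psi$ gives $\mathrm{Var}_G\,\psi\le2\sigma_g^2+4L^2r^2$. By Chebyshev's inequality,
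$$E_n(T,F)\le\frac{3\sigma_g}{\sqrt n}+\frac{5L\ln n}{n}.$$
With $Cn$ samples and $n^{\ln n}$ evaluations, one procedure attains this accuracy, up to the factor 6, for every such $g$ and every $F$. It is not told $g$, or even that $T$ is a distortion risk measure.

## 7. Conclusion and Future Work

At a fixed confidence level, we have determined up to constants how the tightness of a guaranteed bound for monotone statistics depends on the number of times the statistic is evaluated. A single band is within a factor $\ln n\ln\ln n$ of the local minimax sample size. Closing this gap takes $n^{\Theta(\ln n)}$ evaluations.

Three questions remain open. One is the sharp dependence on $\delta$ as $\delta\to0$. Another is whether the selection step of Section 4.1 can be carried out in time polynomial in $N$ and $M$. The last is the corresponding trade-off for variance and entropy, which band methods also cover but which are not monotone.

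## 8. Proof of Theorem 5

**(a)** Apply the encoding of Lemma 1 to each of the $d$ samples, with $y=d\ln N/R$ and $t=C\ln(ed)$. By (4), all $d$ events $\mathcal G$ hold with probability at least $1-\delta/8$. There are at most $3d\ln N=3yR$ blocks in total, so the counting bound and the Markov bound are unchanged.

We obtain at most $M$ tuples of maps. With probability at least $1-\delta/4$, one of them satisfies $F_i\preceq G_{v_i}\preceq F_i'$ for all $i$, where by (6)
$$\sum_{i=1}^dh^2(F_i,F_i')\le C\,\frac{\Lambda_d(N,M)+d\ln(ed)}{N}.$$
For $N=\lceil C_1n(d\ln(ed)+\Lambda_d(n,M))\rceil$ and large $C_1$, this is at most $1/(64n)$. Also $\ln(8dN/\delta)/N\le r^2/16$, so Theorem 2 can be applied to each sample with $\delta'=\delta/(4d)$.

Section 4.1 now applies with coordinatewise order and rounding, with $\sum_ih^2$ in place of $h^2$, and with $\max_i\rho$ in place of $\rho$.

**(b)** Use the construction of Section 4.2 in each coordinate, with independent vectors $\theta$, and with
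$$m=\Big\lceil\frac{320R}{p_0d\ell}\Big\rceil,\qquad J=d\ell m,\qquad\Delta=\frac{J\beta}{10\alpha d}.$$
Define $p$, $\tau$, $\beta$ and $\kappa$ by the same formulas as before. Now $m\le Cd\ln n$, so $Na_i\ge c\alpha n^{1/8}/\ln n$, while $\tau^2\le C\ln n$. Hence $\eta_j\le a_i/2$ still holds for large $n$.

Let $Q_\theta$ be the sum of the $d$ corresponding integrals, and translate all coordinates by the same amount. In the definition of $T_\theta$, replace $\kappa/\alpha$ by $\kappa/(\alpha d)$. Identity (10) holds with $\alpha d$ on the left and a sum of $d$ integrals on the right. With $\alpha d$ multiplying each difference of values of $T$, the derivations of (11)–(13) are unchanged. The likelihood still factors over the $J$ cells, so $\Pr(\mathcal D)\le1/8$.

Averaging the $d$ independent sample means gives $E_n(T,F_\theta)\le4\bar\sigma/\sqrt{nd}$. We still have $\Delta=(\bar\sigma/40)\sqrt{\tau^2\ell/(2mN)}$, and the argument for (9) gives $\tau^2d\ell/m\ge c\Lambda_d(n,M)$. This proves (b).

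Finally, if $M\le n^d$, then $\Lambda_d(n,M)\ge c\,d\ln n\ge c\,d\ln(ed)$. The two parts then match, as in the derivation of (3). □
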